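\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\dm}{d_{\max}}

\begin{document}

\title{Security Rate of the Shannon Cipher System:\\ One-Shot Bounds, Dispersion, and Lossy Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security rate, or distortion-based equivocation, of a cipher is the conditional rate-distortion function of the source given the public message. Yu, Li and Li found its maximum for an i.i.d.\ source and lossless communication, in the limit of infinite blocklength and vanishing error probability. We prove non-asymptotic bounds for an arbitrary source and an arbitrary fidelity requirement at the legitimate receiver, assuming finite alphabets and allowing stochastic encoders. At the cost of one bit of public message, the bounds meet within $\ln\ln|\Zcal|-\ln\ln\ln|\Zcal|+O(1)$ nats, where $\Zcal$ is the wiretapper's alphabet, and in the worst case this gap is exact up to an additive constant. We then derive three asymptotic results. For lossless communication of an i.i.d.\ source, with error probability below $1/2$ and in the range where the wiretapper time-shares, we find the maximum security rate at blocklength $n$ up to $O(1/n)$. It has an explicit $1/\sqrt n$ term and no $(\ln n)/n$ term. For lossless communication of a stationary ergodic source, we find the limit for every error probability in $(0,1)$. For lossy communication of an i.i.d.\ source, we give the single-letter admissible region, which can be strictly smaller than the region obtained by convexifying the single-block tradeoff of Schieler and Cuff.
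\end{abstract}

\section{Introduction}

In the Shannon cipher system \cite{Shannon}, a sender uses a secret key to convey a source $S^n$ to a legitimate receiver through a public message $M$, which a wiretapper also sees. If the key is too short for perfect secrecy, one needs a measure of the secrecy that remains. The classical choice is the equivocation $\frac1nH(S^n|M)$ \cite{Shannon,Wyner}.

Equivocation does not account for a wiretapper who is content with an approximation. Yamamoto \cite{Yamamoto} measured secrecy by the wiretapper's distortion, but Schieler and Cuff \cite{SC14} showed that a key of negligible rate already maximizes it. They then introduced the henchman problem \cite{SC16}, where secrecy is the rate a helper must supply before the wiretapper can reach distortion $D_E$. They solved it for i.i.d.\ sources, with lossless and with lossy communication, when the helper codes one block at a time. Yu, Li and Li \cite{YLL17} carried this single-block problem to noisy channels. The exponent of the wiretapper's success probability was studied in \cite{WM,IW}.

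A helper who codes many blocks together is stronger. The rate it needs is the conditional rate-distortion function of $S^n$ given $M$, which Yu, Li and Li \cite{YLL15} named the \emph{security rate}, or \emph{distortion-based equivocation}. Their main theorem \cite[Thm.~1]{YLL15} concerns lossless communication of an i.i.d.\ source with rate-distortion function $R(\cdot)$. It states that at key rate $R_K$ the maximum security rate is
\begin{equation}
\Gamma(R_K,D_E)=\min_{0\le\lambda\le1,\ \lambda D\le D_E}\{(1-\lambda)R_K+\lambda R(D)\}.\label{eq:Gamma}
\end{equation}
This is a first-order limit for vanishing error probability. A lossy extension is announced in the introduction of \cite{YLL15}, but it is not stated or proved there. We know of no sharper characterization of this measure. (The ``lossy-equivocation'' of \cite{YLL17} is a different quantity, equal to the single-block rate.)

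In this paper, we replace \eqref{eq:Gamma} by bounds that hold for every finite source and every key size (Theorems \ref{thm:general} and \ref{thm:lossless}). Their gap is doubly logarithmic in the size of the wiretapper's alphabet, and we show that it is unavoidable. For i.i.d.\ sources we refine \eqref{eq:Gamma} to an expansion with remainder $O(1/n)$ in the time-sharing range (Theorem \ref{thm:second}). We extend \eqref{eq:Gamma} to stationary ergodic sources and non-vanishing error probability (Theorem \ref{thm:ergodic}), and, for i.i.d.\ sources, to lossy communication (Theorem \ref{thm:lossy}).

Several ingredients come from earlier work. The converse mixes an attack on the key with an attack that ignores the message, as in the guessing problem of Merhav and Arikan \cite{MA} and its extension to general sources \cite{HS}. The code combines Shannon's random cipher \cite{Shannon} with homophonic substitution \cite{JKM}. A Chernoff bound followed by a union bound over reconstructions also appears in \cite{SC16,YLL15}. Tilted information is taken from \cite{Csiszar74,KV}, and truncated expectations of it, with their Gaussian approximation, were used for variable-length compression in \cite{KPV}. The new step is to use the optimality conditions of the rate-distortion problem in place of typicality. This bounds the security rate of a random cipher directly, with no analysis of superblocks.

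\section{Problem Formulation and Preliminaries}

All alphabets are finite, logarithms are natural, and $[L]=\{1,\dots,L\}$. The wiretapper's distortion measure is $d:\Scal\times\Zcal\to[0,\dm]$, with $|\Zcal|\ge2$. As in \cite{SC16}, and as is implicit in \eqref{eq:Gamma}, every $s$ has a letter $z_0(s)$ with $d(s,z_0(s))=0$. For a pair $(S,U)$ and $D\ge0$, let
\[
R_{S|U}(D)=\min_{P_{Z|SU}:\ \Ebb d(S,Z)\le D}I(S;Z|U).
\]
We omit $U$ from the notation when it is constant.

\begin{defn}
An $(L,N)$ code uses a key $K$, uniform on $[N]$ and independent of the source $S$. It consists of a stochastic encoder $P_{M|SK}$ with $M\in[L]$ and a decoder $\hat S=g(M,K)$. Its security rate at distortion $D$ is $R_{S|M}(D)$.
\end{defn}

The schemes of \cite{SC16,YLL15} also use stochastic encoders. As observed in \cite{YLL15}, the source coding theorem identifies $R_{S|M}(D)$ with the rate a henchman needs when it codes many independent copies of $(S,M)$.

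\begin{defn}
$R^*(L,N,\epsilon,D)$ is the supremum of $R_{S|M}(D)$ over $(L,N)$ codes with $\Pbb[\hat S\ne S]\le\epsilon$. For a block $S^n$ with $d(s^n,z^n)=\sum_i d(s_i,z_i)$, the maximum security rate at blocklength $n$ is
\[
R_n^*(R,R_K,\epsilon,D_E)=\tfrac1nR^*\big(\lfloor e^{nR}\rfloor,\lfloor e^{nR_K}\rfloor,\epsilon,nD_E\big).
\]
\end{defn}

For $\beta\ge0$ and a distribution $Q$ on $\Zcal$, put $w_\beta(s,z)=e^{-\beta d(s,z)}$ and $Qw_\beta(s)=\sum_zQ(z)w_\beta(s,z)$. Define
\begin{equation}
F_\beta(S|U)=\min_{\{Q_u\}}\Ebb[-\ln Q_Uw_\beta(S)].\label{eq:F}
\end{equation}
The standard Lagrangian form of the rate-distortion function \cite{Csiszar74} is
\begin{equation}
F_\beta(S|U)=\min_{D\ge0}\{R_{S|U}(D)+\beta D\},\qquad
R_{S|U}(D)=\sup_{\beta\ge0}\{F_\beta(S|U)-\beta D\}.\label{eq:dual}
\end{equation}
Let $\{Q_u^*\}$ attain \eqref{eq:F}. The \emph{tilted information} is
\[
\jmath_\beta(s|u)=-\ln Q_u^*w_\beta(s)\in[0,\beta\dm].
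\]
Since $-\ln$ is strictly convex, its values on the support of $(S,U)$ do not depend on the choice of minimizer. Differentiating the objective in \eqref{eq:F} towards the point mass at $z$ gives
\begin{equation}
\Ebb\big[e^{\jmath_\beta(S|u)}w_\beta(S,z)\,\big|\,U=u\big]\le1\quad\text{for all $z$ and all $u$ with $P_U(u)>0$}.\label{eq:KKT}
\end{equation}
By convexity, these conditions are also sufficient for optimality. For an i.i.d.\ source a product distribution satisfies them, so $\jmath_\beta(S^n)=\sum_i\jmath_\beta(S_i)$.

\section{Main Results}

Put
\begin{equation}
a=\ln|\Zcal|,\qquad \Delta=\ln\frac{3a}{\ln(1+a)}.\label{eq:Delta}
\end{equation}
For blocks of length $n$ we have $a=n\ln|\Zcal|$ and $\Delta=O(\ln n)$.

\begin{thm}\label{thm:general}
Given any source, any $(L,N)$ code and any $D\ge0$, let
\[
\Theta(D)=\sup_{\beta\ge0}\Big\{\Ebb\min\big\{\jmath_\beta(S),\ \ln N+\jmath_\beta(S|M,K)\big\}-\beta D\Big\}.
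\]
\begin{enumerate}
\item[(a)] The code satisfies $R_{S|M}(D)\le\Theta(D)+\ln2$.
\item[(b)] There is a $(2L,N)$ code with the same joint distribution of $(S,\hat S)$ whose message $M'$ satisfies $R_{S|M'}(D)\ge\Theta(D)-\Delta$.
\item[(c)] For infinitely many values of $|\Zcal|$, part (b) becomes false if $\Delta$ is replaced by any number less than $\Delta-\ln3$, even if the new code may use any number of messages.
\end{enumerate}
\end{thm}

The quantity $\Theta$ depends on what the legitimate receiver learns, and not on how the messages are labeled under each key. Hence, under any requirement on the distribution of $(S,\hat S)$, Theorem \ref{thm:general} reduces the design of the cipher to the source coding problem of maximizing $\Theta$.

For lossless communication the answer is explicit. For a random variable $X$ with quantile function $q_X$, let
\begin{align}
\Psi_\epsilon(X)&=\int_0^{1-\epsilon}\min\{q_X(t),\ln N\}\,dt+\int_{1-\epsilon}^1q_X(t)\,dt\label{eq:Psi}\\
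&=\max_{\Ecal:\ \Pbb[\Ecal]\le\epsilon}\Ebb\big[\min\{X,\ln N\}+(X-\ln N)^+1_\Ecal\big].\label{eq:Psi2}
\end{align}
The event $\Ecal$ may involve extra randomness, and the maximum is attained by the upper $\epsilon$-tail of $X$. Let
\[
\Theta_\epsilon(D)=\sup_{\beta\ge0}\{\Psi_\epsilon(\jmath_\beta(S))-\beta D\}.
\]

\begin{thm}\label{thm:lossless}
Let $\Tcal\subseteq\Scal$ satisfy $\eta=\Pbb[S\notin\Tcal]\le\epsilon$, and let $L\ge2|\Tcal|+2$. Then for all $N\ge1$ and $D\ge0$,
\[
\Theta_{\epsilon-\eta}(D)-\Delta-e^{-1}\le R^*(L,N,\epsilon,D)\le\Theta_\epsilon(D)+\ln2 .
\]
\end{thm}

Next let the source be i.i.d., let $\phi(\beta)=F_\beta(S)$ for a single letter, and suppose $0<R_K<R(0)$. The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$ and supremum $R(0)$. Hence a unique $\beta^*>0$ satisfies $\phi(\beta^*)=R_K$. Let $D_1$ and $D_2$ be the right and left derivatives of $\phi$ at $\beta^*$, so that $0<D_1\le D_2$. By \eqref{eq:dual}, the line $R_K-\beta^*D$ supports $R(D)$ and touches it exactly on $[D_1,D_2]$. This is a single point unless $R(\cdot)$ has a linear piece there. Therefore
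\[
\Gamma(R_K,D_E)=R_K-\beta^*D_E\quad\text{for }D_E\le D_2,\qquad \Gamma(R_K,D_E)=R(D_E)\quad\text{for }D_E\ge D_1.
\]
Let $\Phi$ be the standard normal distribution function, and define
\[
V=\operatorname{Var}[\jmath_{\beta^*}(S)],\qquad \psi(t)=\tfrac1{\sqrt{2\pi}}e^{-\Phi^{-1}(t)^2/2},\qquad\psi(0)=\psi(1)=0.
\]

\begin{thm}\label{thm:second}
Let the source be i.i.d., $R>H(S)$, $0<R_K<R(0)$ and $0\le\epsilon<\frac12$. Let $\epsilon_n=\epsilon+O(1/n)$ with $\epsilon_n\ge e^{-o(n)}$, and write $R_n^*=R_n^*(R,R_K,\epsilon_n,D_E)$.
\begin{enumerate}
\item[(a)] If $\epsilon D_1<D_E<D_2$, then
\begin{equation}
R_n^*=\Gamma(R_K,D_E)-\sqrt{\frac Vn}\,\big[\psi(\lambda^*-\epsilon)-\psi(\epsilon)\big]+O\Big(\frac1n\Big),\label{eq:second}
\end{equation}
where $\lambda^*$ is the point of $[D_E/D_2,\,D_E/D_1]$ nearest to $\epsilon+\frac12$.
\item[(b)] The difference $R_n^*-\Gamma(R_K,D_E)$ is $O(1/n)$ if $D_E>D_2$, and $O((\ln n)/n)$ if $D_E=D_2$.
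\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:second}. It needs no smoothness assumption on $R(\cdot)$. When $D_1=D_2$, the number $\lambda^*$ is the optimal time-sharing fraction in \eqref{eq:Gamma}.

For $\epsilon_n=1/n$, the loss in \eqref{eq:second} is $\sqrt{V/n}\,\psi(\lambda^*)$. Thus, when $V>0$, the fixed time-sharing attack of \cite{YLL15} is optimal only to first order. Against every cipher, the henchman needs less than $\Gamma$ if it discloses the key for the blocks with the largest tilted information. For example, take a $\mathrm{Bern}(p)$ source with $p<\frac12$, Hamming distortion, and $H(S)+\ln(1-p)<R_K<H(S)$. Then $D_1=D_2=1-e^{R_K-H(S)}$ and $V=p(1-p)\ln^2\frac{1-p}p$.

The next theorem covers all distortion levels to first order, and allows memory. Its proof is given in Appendix \ref{app:ergodic}.

\begin{thm}\label{thm:ergodic}
Let the source be stationary and ergodic, with entropy rate $H$ and rate-distortion function $R(D)=\lim_n\frac1nR_{S^n}(nD)$. For $R>H$, $R_K\ge0$, $D_E\ge0$ and $0<\epsilon<1$,
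\[
\lim_{n\to\infty}R_n^*(R,R_K,\epsilon,D_E)=\Gamma_\epsilon(R_K,D_E)\triangleq\min_{\epsilon\le\lambda\le1}\big\{(1-\lambda)R_K+\lambda R(D_E/\lambda)\big\}.
\]
Moreover, $\Gamma\le\Gamma_\epsilon\le\Gamma+\epsilon R(0)$.
\end{thm}

\begin{cor}
For every stationary ergodic source and $R>H$,
\[
\lim_{\epsilon\to0}\lim_{n\to\infty}R_n^*(R,R_K,\epsilon,D_E)=\Gamma(R_K,D_E).
\]
\end{cor}

Together with the lossless source coding converse $R\ge H$, the i.i.d.\ case of this corollary is \cite[Thm.~1]{YLL15}. In the setting of Theorem \ref{thm:second}, $\Gamma_\epsilon>\Gamma$ exactly when $D_E<\epsilon D_1$, so the strong converse fails exactly in that range.

\section{Converse of Theorems \ref{thm:general} and \ref{thm:lossless}}

Fix a code and $\beta\ge0$. Let $Q^*$ attain $F_\beta(S)$, and let $\{Q^*_{m,k}\}$ attain $F_\beta(S|M,K)$. In \eqref{eq:F} take
\[
Q_m=\frac12Q^*+\frac1{2N}\sum_{k=1}^NQ^*_{m,k}.
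\]
Then $Q_Mw_\beta(S)\ge\frac12\max\{e^{-\jmath_\beta(S)},\,N^{-1}e^{-\jmath_\beta(S|M,K)}\}$, and so
\begin{equation}
F_\beta(S|M)\le\Ebb\min\{\jmath_\beta(S),\ \ln N+\jmath_\beta(S|M,K)\}+\ln2.\label{eq:conv}
\end{equation}
Theorem \ref{thm:general}(a) follows from \eqref{eq:dual}.

Now suppose $\Pbb[\hat S\ne S]\le\epsilon$, and replace $Q^*_{m,k}$ by the point mass at $z_0(g(m,k))$. Then $-\ln Q_Mw_\beta(S)$ is always at most $\jmath_\beta(S)+\ln2$. When $\hat S=S$ it is also at most $\ln N+\ln2$. Taking $\Ecal=\{\hat S\ne S\}$ in \eqref{eq:Psi2} gives
\begin{equation}
F_\beta(S|M)\le\Psi_\epsilon(\jmath_\beta(S))+\ln2.\label{eq:conv2}
\end{equation}
This proves the upper bound of Theorem \ref{thm:lossless}.

For Theorem \ref{thm:general}(c), let $N\ge6$ and let $S$ be uniform on $[N^2]$. Let $\Zcal$ consist of the $N$-element subsets of $[N^2]$, with $d(s,z)=1\{s\notin z\}$. Start from the code $\hat S=M=S$, for which $\jmath_\beta(S|M,K)=0$. By symmetry and convexity the uniform distribution attains $F_\beta(S)$, so
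\[
\jmath_\beta(s)=-\ln\big(\tfrac1N+(1-\tfrac1N)e^{-\beta}\big),\qquad\Theta(0)=\ln N.
\]
For any code with $N$ keys and $\hat S=S$, the source lies among the at most $N$ decryptions of the message $M'$. The wiretapper can output a set containing all of them, so $R_{S|M'}(0)=0$. Finally, $a\le N\ln(eN)$, the function $a/\ln(1+a)$ is increasing, and $\ln(eN)\ge e$. Hence $a/\ln(1+a)\le N$, and the gap $\ln N$ is at least $\Delta-\ln3$.

\section{Achievability of Theorems \ref{thm:general} and \ref{thm:lossless}}

All our lower bounds come from the following lemma. For $0<v\le1$, let
\[
\Delta(v)=\ln\Big(1-v+\frac{3a}{\ln(1+a/v)}\Big),\qquad\text{so that }\Delta(1)=\Delta .
\]

\begin{lem}\label{lem:cipher}
Let $(S,Y,K)$ be jointly distributed, with $Y\in[L]$ and $K$ uniform on $[N]$. Fix $\beta\ge0$ and a positive function $h(s,y,k)$, and put
\[
u_z(y,k)=\tfrac1N\,\Ebb[h(S,Y,K)\,w_\beta(S,z)\mid Y=y,K=k].
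\]
Suppose that for every $z$,
\begin{equation}
u_z(Y,K)\le1\ \text{a.s.},\qquad N\,\Ebb[u_z(Y,K)]\le1,\qquad N\,\Ebb[u_z(Y,K)^2]\le v.\label{eq:hyp}
\end{equation}
Then there is a channel $P_{M|YK}$ into $[2L]$ such that $Y$ is a function of $(M,K)$ and
\[
F_\beta(S|M)\ge\Ebb[\ln h(S,Y,K)]-\Delta(v).
\]
The channel belongs to a finite family that depends only on $P_{YK}$. For $v=1$, the third condition in \eqref{eq:hyp} follows from the first two.
\end{lem}

\begin{IEEEproof}
\emph{Codebook:} Let $c_k(y)=\lceil LP_{Y|K}(y|k)\rceil$, so that $\sum_yc_k(y)\le2L$. For each key $k$, give $c_k(y)$ of the labels in $[2L]$ to each $y$, using disjoint sets of labels and leaving the others unused. Permute the labels uniformly at random, independently for different keys. We write $\Ebb_{\mathcal C}$ for the average over these permutations.

\emph{Encoding and decoding:} Given $(y,k)$, the message $M$ is uniform among the labels of $y$ under key $k$. The pair $(M,K)$ then determines $Y$.

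\emph{Secrecy:} Fix the permutations and define
\[
\Xi=\sum_{m=1}^{2L}\max_z\Ebb\big[h\,w_\beta(S,z)\,1\{M=m\}\big].
\]
For any $\{Q_m\}$, Jensen's inequality gives $\Ebb\ln(h\,Q_Mw_\beta(S))\le\ln\Ebb[h\,Q_Mw_\beta(S)]\le\ln\Xi$. Therefore
\begin{equation}
F_\beta(S|M)\ge\Ebb\ln h-\ln\Xi.\label{eq:Xi}
\end{equation}
If label $m$ belongs to $y$ under key $k$, set
\[
X_k(m,z)=\frac{LP_{Y|K}(y|k)}{c_k(y)}\,u_z(y,k)\in[0,1].
\]
If $m$ is unused under key $k$, set $X_k(m,z)=0$. Then
\[
\Xi=\frac1L\sum_{m=1}^{2L}\max_z\sum_{k=1}^NX_k(m,z).
\]
For fixed $(m,z)$, the variables $X_1(m,z),\dots,X_N(m,z)$ are independent under the random permutations. Label $m$ belongs to $y$ with probability $c_k(y)/(2L)$, and $LP_{Y|K}(y|k)/c_k(y)\le1$. By \eqref{eq:hyp},
\[
\sum_k\Ebb_{\mathcal C}X_k=\frac N2\Ebb u_z\le\frac12,\qquad
\sum_k\Ebb_{\mathcal C}X_k^2\le\frac N2\Ebb u_z^2\le\frac v2.
\]
For $t>0$ and $x\in[0,1]$ we have $e^{tx}\le1+tx+(e^t-1-t)x^2$. Hence
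\[
t\,\Ebb_{\mathcal C}\max_z\sum_kX_k(m,z)\le\ln\sum_z\prod_k\Ebb_{\mathcal C}e^{tX_k(m,z)}\le a+\frac t2+\frac v2(e^t-1-t).
\]
With $t=\ln(1+a/v)$ this yields $\Ebb_{\mathcal C}\Xi\le1-v+3a/t=e^{\Delta(v)}$. Some choice of permutations thus has $\ln\Xi\le\Delta(v)$, and \eqref{eq:Xi} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}(b)]
Let $Y$ be the message of the given code, and take
\[
h(s,y,k)=\min\{e^{\jmath_\beta(s)},\ Ne^{\jmath_\beta(s|y,k)}\}.
\]
By \eqref{eq:KKT}, the second entry gives $u_z\le1$ and the first gives $N\Ebb u_z\le1$. Apply Lemma \ref{lem:cipher} with $v=1$ and call its output $M'$. The receiver recovers $Y$ and applies the original decoder, so the distribution of $(S,\hat S)$ is unchanged. Choose the channel in the finite family that maximizes $R_{S|M'}(D)$. By \eqref{eq:dual}, this maximum is at least $\Ebb\ln h-\beta D-\Delta$ for every $\beta$.
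\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound of Theorem \ref{thm:lossless}]
Fix $\beta$. Let $\Ecal_0$ attain $\Psi_{\epsilon-\eta}(\jmath_\beta(S))$ in \eqref{eq:Psi2}. It is determined by $S$ and the encoder's private randomness. Put $\Ecal=\Ecal_0\cup\{S\notin\Tcal\}$ and $p=\Pbb[\Ecal]\le\epsilon$. Define
\[
(Y,h)=\begin{cases}\big(S,\ \min\{e^{\jmath_\beta(S)},N\}\big)&\text{outside }\Ecal,\\ \big(*,\ p\,e^{\jmath_\beta(S)}\big)&\text{on }\Ecal.\end{cases}
\]
Then $Y$ takes at most $|\Tcal|+1$ values, and $u_z$ does not depend on the key. By \eqref{eq:KKT}, $N\Ebb u_z\le1$ and $u_z(*)\le1/N$. The other values are
\begin{equation}
u_z(s)=\min\{e^{\jmath_\beta(s)}/N,\,1\}\,w_\beta(s,z)\le1.\label{eq:u}
\end{equation}
Also $\Ebb\ln h\ge\Psi_{\epsilon-\eta}(\jmath_\beta(S))+p\ln p$, and $p\ln p\ge-e^{-1}$. A receiver who knows $Y$ can err only on $\Ecal$. Lemma \ref{lem:cipher} therefore gives
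\begin{equation}
R^*(L,N,\epsilon,D)\ge\Psi_{\epsilon-\eta}(\jmath_\beta(S))-\beta D-\Delta(v)-e^{-1}.\label{eq:ach}
\end{equation}
This holds for $v=1$, which proves the theorem. For later use, it also holds for every $v\le1$ such that
\begin{equation}
v\ge\frac1N+N\max_z\Ebb\big[u_z(S)^2\,1\{S\in\Tcal\}\big],\label{eq:v}
\end{equation}
with $u_z$ given by \eqref{eq:u}.
\end{IEEEproof}

\section{Lossy Communication System}

Let the source be i.i.d., and let the legitimate receiver have an additive distortion measure $d_B:\Scal\times\hat{\Scal}\to[0,\infty)$.

\begin{defn}
The tuple $(R,R_K,R_H,D_B,D_E)$, with $R_K,D_E\ge0$, is achievable if for every $\delta>0$ and all large $n$ there is an $(L,N)$ code for $S^n$ with $\ln L\le n(R+\delta)$, $\ln N\le n(R_K+\delta)$,
\[
\Pbb[d_B(S^n,\hat S^n)>n(D_B+\delta)]\le\delta,\qquad\tfrac1nR_{S^n|M}(nD_E)\ge R_H-\delta.
\]
\end{defn}

\begin{thm}\label{thm:lossy}
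The tuple $(R,R_K,R_H,D_B,D_E)$ is achievable if and only if some $P_{\hat S|S}$ satisfies $R\ge I(S;\hat S)$, $D_B\ge\Ebb d_B(S,\hat S)$ and
\begin{equation}
R_H\le\min_{\substack{0\le\lambda\le1,\ D,D'\ge0\\ \lambda D+(1-\lambda)D'\le D_E}}\Big\{\lambda R(D)+(1-\lambda)\big(R_K+R_{S|\hat S}(D')\big)\Big\}.\label{eq:lossy}
\end{equation}
The region is the same if the receiver's constraint is replaced by $\Ebb d_B(S^n,\hat S^n)\le n(D_B+\delta)$.
\end{thm}

The proof is given in Appendix \ref{app:lossy}. For a single-block henchman, the maximum rate is \cite[Thm.~3]{SC16}, \cite{YLL17}
\[
C(D_E)=\max_{P_{\hat S|S}}\min\{R(D_E),\ R_K+R_{S|\hat S}(D_E)\},
\]
with the same constraints on $P_{\hat S|S}$. In the lossless case, the superblock tradeoff is the lower convex envelope of the single-block one \cite{YLL15}. This rule fails in the lossy case, because the sender must use one test channel against both of the attacks that are time-shared.

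\begin{prop}
There is an instance in which the maximum security rate of Theorem \ref{thm:lossy} is strictly below the lower convex envelope of $C$.
\end{prop}

\begin{IEEEproof}
Let $S=(W_1,W_2)$, with independent components uniform on $2$ and $4$ letters. Let $\Zcal=\Scal$ and $d(s,z)=2\cdot1\{s_1\ne z_1\}+1\{s_2\ne z_2\}$. The receiver names one component and a value for it, and $d_B$ is $0$ if the value is correct and $1$ otherwise. Take $D_B=0$, $R=\ln8$, $R_K=\ln\frac85$ and $D_E=\frac45$. We have $\phi(\beta)=F_\beta(W_1)+F_\beta(W_2)$, where
\[
F_\beta(W_1)=\ln\frac2{1+e^{-2\beta}},\qquad F_\beta(W_2)=\ln\frac4{1+3e^{-\beta}}.
\]
At $\beta=\ln2$ both equal $R_K$, and their slopes are $\frac25$ and $\frac35$. Let $\ell(D)=2R_K-D\ln2$.

For any admissible test channel, let $Q_{\hat s}$ copy the named component and be uniform on the other. This shows $F_\beta(S|\hat S)\le\max_iF_\beta(W_i)$. By concavity,
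\[
\min\{\phi(\beta),\ R_K+F_\beta(S|\hat S)\}\le2R_K+\tfrac45(\beta-\ln2),
\]
where we use the first entry for $\beta\le\ln2$ and the second for $\beta\ge\ln2$. By the dual form \eqref{eq:lossydual} of \eqref{eq:lossy}, the maximum security rate is at most $\ell(\frac45)$.

Always naming the same component is admissible, so $C(D)\ge\min\{R(D),\,R_K+\max_iR_{W_i}(D)\}$. The continuous functions $R(D)$, $R_K+R_{W_1}(D)$ and $R_K+R_{W_2}(D)$ are at least $\ell(D)$, with equality only at $D=1$, $\frac25$ and $\frac35$, respectively. Hence $C-\ell$ is nonnegative, and it is bounded away from $0$ on $[0,\frac9{10}]$. Every distribution on $[0,\infty)$ with mean $\frac45$ gives this interval mass at least $\frac19$. So the convex envelope of $C$ at $\frac45$ exceeds $\ell(\frac45)$.
\end{IEEEproof}

\section{Conclusion}

For finite alphabets, the best security rate is determined, up to a doubly logarithmic term and one bit of message, by the smaller of two tilted informations. One belongs to an attack that ignores the message and the other to an attack on the key. This gives the formula of \cite{YLL15} as a limit, together with its second-order refinement and its extensions to ergodic sources and to lossy communication. We have only first-order asymptotics for $D_E\le\epsilon D_1$, for $\epsilon\ge\frac12$, for sources with memory, and for lossy communication.

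\appendices

\section{Properties of the Lagrangian}

\begin{lem}\label{lem:limit}
Suppose that $\limsup_n\frac1nF_\beta(S^n|U_n)\le f(\beta)$ for every $\beta\ge0$, along some sequence of blocklengths. Then along this sequence, for every $D\ge0$,
\[
\limsup_n\tfrac1nR_{S^n|U_n}(nD)\le\sup_{\beta\ge0}\{f(\beta)-\beta D\}.
\]
\end{lem}

\begin{IEEEproof}
Let $D>0$. Since $F_\beta(S^n|U_n)\le n\ln|\Scal|$, the supremum in \eqref{eq:dual} may be restricted to $\beta\le\ln|\Scal|/D$. The functions $\frac1nF_\beta(S^n|U_n)$ are $\dm$-Lipschitz in $\beta$, so the claim follows by taking a fine finite grid in this interval.

For $D=0$, let $d_{\min}$ be the least positive value of $d$; the case $d\equiv0$ is trivial. Let $Z^n$ attain $R_{S^n|U_n}(n\theta d_{\min})$, where $0<\theta<\frac12$. Form $\tilde Z^n$ by replacing each $Z_i$ of positive distortion with $z_0(S_i)$. Then $\tilde Z^n$ has zero distortion, and on average at most $n\theta$ letters change. By Fano's inequality, $H(\tilde Z^n|Z^n)\le n[H_b(\theta)+\theta\ln|\Zcal|]$, where $H_b$ is the binary entropy. Hence
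\[
\tfrac1nR_{S^n|U_n}(0)\le\tfrac1nR_{S^n|U_n}(n\theta d_{\min})+H_b(\theta)+\theta\ln|\Zcal|.
\]
Apply the first case and let $\theta\to0$.
\end{IEEEproof}

\begin{lem}\label{lem:reg}
In the setting of Theorem \ref{thm:second}, let $\sigma(\beta)$ be the standard deviation of $\jmath_\beta(S)$. Then
\[
\phi(\beta^*+x)=R_K+\min\{xD_1,xD_2\}+O(x^2)\quad\text{as }x\to0,
\]
and there is a constant $C_1$ with $|\sigma(\beta^*+x)-\sqrt V|\le C_1|x|$ for all $x\ge-\beta^*$.
\end{lem}

\begin{IEEEproof}
We may assume that $P_S$ has full support. Let $f(Q,\beta)=\Ebb[-\ln Qw_\beta(S)]$. Since $Qw_\beta\ge e^{-\beta\dm}$, the first and second derivatives of $f$ are bounded over all distributions $Q$ and all $\beta\in[0,2\beta^*]$. Put $\gamma=e^{-\jmath_{\beta^*}}$. The minimizers of $f(\cdot,\beta^*)$ form the polytope $\mathcal Q=\{Q:Qw_{\beta^*}=\gamma\}$.

For $y,\gamma\in(0,1]$ we have $-\ln y\ge-\ln\gamma-(y-\gamma)/\gamma+(y-\gamma)^2/2$. With \eqref{eq:KKT} this gives, for some $c>0$,
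\[
f(Q,\beta^*)-R_K\ge\tfrac12\Ebb\big[(Qw_{\beta^*}(S)-\gamma(S))^2\big]\ge c\operatorname{dist}(Q,\mathcal Q)^2.
\]
The last step is Hoffman's bound \cite{Hoffman}: the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

For $|x|\le\beta^*$, let $Q_x$ minimize $f(\cdot,\beta^*+x)$, let $\bar Q$ be the nearest point of $\mathcal Q$, and let $r=\|Q_x-\bar Q\|$. The mixed derivatives of $f$ are bounded, so for some constant $c'$,
\[
0\ge f(Q_x,\beta^*+x)-f(\bar Q,\beta^*+x)\ge cr^2-c'|x|r.
\]
Thus $r=O(|x|)$, and the middle term is $O(x^2)$. Consequently
\[
\phi(\beta^*+x)=R_K+x\,\partial_\beta f(\bar Q,\beta^*)+O(x^2).
\]
Since $f(\bar Q,\cdot)\ge\phi$ with equality at $\beta^*$, we have $\partial_\beta f(\bar Q,\beta^*)\in[D_1,D_2]$. This gives the required lower bound on $\phi(\beta^*+x)$, and concavity gives the upper bound.

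Finally, $r=O(|x|)$ implies $\max_s|\jmath_{\beta^*+x}(s)-\jmath_{\beta^*}(s)|=O(|x|)$. This proves the bound on $\sigma$ for $|x|\le\beta^*$. For $x>\beta^*$ it follows from $\sigma(\beta)\le\beta\dm$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:second}}\label{app:second}

Write $\Gamma=\Gamma(R_K,D_E)$ and $N=\lfloor e^{nR_K}\rfloor$, so that $|\ln N-nR_K|\le\ln2$. For $\lambda\in[\epsilon,1]$ let $\kappa(\lambda)=\psi(\epsilon)-\psi(\lambda-\epsilon)$. Then $|\kappa|\le1$, and $\kappa$ is convex with $\kappa'(\lambda)=\Phi^{-1}(\lambda-\epsilon)$.

\emph{Gaussian approximation.} Let $X$ be normal with mean $\mu$ and standard deviation $\tau\ge0$. Its quantile function is nondecreasing, and $\int_0^r\Phi^{-1}(t)\,dt=-\psi(r)$. So \eqref{eq:Psi} gives
\[
\Psi_\epsilon(X)=\min_{\epsilon\le\lambda\le1}\{(1-\lambda)\ln N+\lambda\mu+\tau\kappa(\lambda)\}.
\]
By \eqref{eq:Psi}, $\Psi_\epsilon$ is $1$-Lipschitz for the Wasserstein distance $\int_0^1|q_X-q_{X'}|\,dt$. The mean central limit theorem \cite{Goldstein} states that a sum of $n$ i.i.d.\ copies of a centered nondegenerate variable $\xi$ is within Wasserstein distance $\Ebb|\xi|^3/\Ebb\xi^2$ of the centered normal law with the same variance. For $\xi=\jmath_\beta(S)-\phi(\beta)$ this is at most $\beta\dm$; in the degenerate case the distance is $0$. Also,
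\begin{equation}
|\Psi_{\epsilon'}(\jmath_\beta(S^n))-\Psi_\epsilon(\jmath_\beta(S^n))|\le|\epsilon'-\epsilon|\,n\beta\dm.\label{eq:eps}
\end{equation}
Hence, for every sequence $\epsilon_n'=\epsilon+O(1/n)$ in $[0,1]$, there is a constant $C_2$ such that for all $n$ and $\beta$,
\begin{equation}
\big|\Psi_{\epsilon_n'}(\jmath_\beta(S^n))-n\beta D_E-G_n(\beta)\big|\le C_2(1+\beta),\label{eq:gauss}
\end{equation}
where
\[
G_n(\beta)=\min_{\epsilon\le\lambda\le1}\big\{n[(1-\lambda)R_K+\lambda\phi(\beta)-\beta D_E]+\sqrt n\,\sigma(\beta)\kappa(\lambda)\big\}.
\]

\emph{Converse of (a).} The assumptions $\epsilon<\frac12$ and $\epsilon D_1<D_E<D_2$ imply $\epsilon<\lambda^*<1$. Let $\bar D=D_E/\lambda^*\in[D_1,D_2]$ and $\beta=\beta^*+x$. Concavity gives $\phi(\beta)\le R_K+x\bar D$, and $\Gamma=R_K-\beta^*D_E$. So for every $\lambda\in[\epsilon,1]$,
\begin{equation}
G_n(\beta)\le n\Gamma+nx\bar D(\lambda-\lambda^*)+\sqrt n\,\sigma(\beta)\kappa(\lambda).\label{eq:G}
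\end{equation}
Take $\lambda=\lambda^*-c\operatorname{sgn}(x)/\sqrt n$ with $c=(C_1+C_2)/\bar D$, which is allowed for large $n$. The function $\kappa$ is Lipschitz near $\lambda^*$. By Lemma \ref{lem:reg}, uniformly in $\beta\ge0$,
\[
G_n(\beta)\le n\Gamma+\sqrt{nV}\,\kappa(\lambda^*)-C_2\sqrt n\,|x|+O(1).
\]
The negative term absorbs the part $C_2|x|$ of the error in \eqref{eq:gauss}. Now \eqref{eq:conv2} and \eqref{eq:dual} give $nR_n^*\le n\Gamma+\sqrt{nV}\kappa(\lambda^*)+O(1)$.

\emph{Achievability of (a).} Put $b=-\sqrt V\,\Phi^{-1}(\lambda^*-\epsilon)/\bar D$ and $\beta_n=\beta^*+b/\sqrt n$. If $b>0$, then $\lambda^*<\epsilon+\frac12$, so $\lambda^*=D_E/D_1$ and $\bar D=D_1$. In the same way, $b<0$ forces $\bar D=D_2$. In all cases Lemma \ref{lem:reg} gives $\phi(\beta_n)=R_K+b\bar D/\sqrt n+O(1/n)$ and $\sigma(\beta_n)=\sqrt V+O(1/\sqrt n)$. Therefore
\begin{align}
G_n(\beta_n)&=n\Gamma+\sqrt n\min_{\epsilon\le\lambda\le1}\{b\bar D(\lambda-\lambda^*)+\sqrt V\kappa(\lambda)\}+O(1)\nonumber\\
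&=n\Gamma+\sqrt{nV}\,\kappa(\lambda^*)+O(1),\label{eq:Gopt}
\end{align}
because the function in braces is convex and has derivative $0$ at $\lambda^*$.

It remains to apply \eqref{eq:ach} with a bounded loss. Let $\beta'=\frac32\beta^*$, so that $\phi(\beta')>R_K$. Choose $\delta>0$ with $H(S)+\delta<R$ and $R_K+\delta<\phi(\beta')$, and let
\[
\Tcal=\{s^n:\ -\ln P_S^n(s^n)\le n(H(S)+\delta),\ \ \jmath_{\beta'}(s^n)\ge n(R_K+\delta)\}.
\]
By Hoeffding's inequality, $\eta=\Pbb[S^n\notin\Tcal]$ is exponentially small. So for large $n$ we have $\eta\le\epsilon_n$, $\epsilon_n-\eta=\epsilon+O(1/n)$, $2|\Tcal|+2\le\lfloor e^{nR}\rfloor$ and $2\beta_n\ge\beta'$. By \eqref{eq:u}, $u_z^2\le w_{\beta_n}^2\le w_{\beta'}$. Using \eqref{eq:KKT} at the slope $\beta'$, for every $z\in\Zcal^n$,
\[
N\,\Ebb\big[u_z(S^n)^2\,1\{S^n\in\Tcal\}\big]\le e^{-n\delta}\,\Ebb\big[e^{\jmath_{\beta'}(S^n)}w_{\beta'}(S^n,z)\big]\le e^{-n\delta}.
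\]
Thus \eqref{eq:v} holds with an exponentially small $v$. Since $a=n\ln|\Zcal|$, it follows that $\Delta(v)=O(1)$. Combining \eqref{eq:ach}, \eqref{eq:gauss} and \eqref{eq:Gopt} proves \eqref{eq:second}.

\emph{Proof of (b).} Here $\Gamma=R(D_E)$. Since $F_\beta(S^n|M)\le n\phi(\beta)$, we have $R_n^*\le\Gamma$.

If $D_E>D_2$, then $\Gamma=\phi(\beta)-\beta D_E$ for some $\beta<\beta^*$. Choose $\delta>0$ with $\phi(\beta)<R_K-\delta$ and $H(S)+\delta<R$. Replace the second condition in $\Tcal$ by $\jmath_\beta(s^n)\le n(R_K-\delta)$. Again $\eta$ is exponentially small. On $\Tcal$, \eqref{eq:u} gives $u_z\le2e^{-n\delta}$ and $Nu_z\le e^{\jmath_\beta}w_\beta$. So \eqref{eq:v} holds with $v=1/N+2e^{-n\delta}$, and $\Delta(v)=O(1)$. For large $n$,
\[
\Psi_{\epsilon_n-\eta}(\jmath_\beta(S^n))\ge\Ebb\min\{\jmath_\beta(S^n),\ln N\}\ge n\phi(\beta)-\eta n\beta\dm.
\]
Then \eqref{eq:ach} gives $nR_n^*\ge n\Gamma-O(1)$.

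If $D_E=D_2$, take $\beta=\beta^*-c\sqrt{(\ln n)/n}$. Lemma \ref{lem:reg} gives $n\phi(\beta)-n\beta D_E=n\Gamma-O(\ln n)$. Concavity gives $\ln N-n\phi(\beta)\ge cD_2\sqrt{n\ln n}-\ln2$. For a large constant $c$, Hoeffding's inequality then yields $\Pbb[\jmath_\beta(S^n)>\ln N]\le1/n$ for large $n$, so $\Ebb\min\{\jmath_\beta(S^n),\ln N\}\ge n\phi(\beta)-O(1)$. Apply Theorem \ref{thm:lossless}, keeping only the first condition in $\Tcal$. This gives $nR_n^*\ge n\Gamma-O(\ln n)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:ergodic}}\label{app:ergodic}

Using product distributions in \eqref{eq:F} shows that $F_\beta(S^n)$ is subadditive. So $\bar\phi(\beta)=\lim_n\frac1nF_\beta(S^n)$ exists, and it is concave and Lipschitz. By \eqref{eq:dual} and Lemma \ref{lem:limit}, $R(D)=\sup_\beta\{\bar\phi(\beta)-\beta D\}$ for all $D\ge0$.

We first show that $\frac1n\jmath_\beta(S^n)\to\bar\phi(\beta)$ in $L^1$. Fix $l$, and let $Q^*$ attain $F_\beta(S^l)$. For $0\le r<l$, cut the positions after the $r$th into consecutive complete blocks of length $l$. Let $Q^{(r)}$ place independent copies of $Q^*$ on these blocks and a fixed letter on the fewer than $2l$ other positions. Put $Q=\frac1l\sum_rQ^{(r)}$. By convexity of $-\ln$,
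\[
A_n\triangleq-\ln Qw_\beta(S^n)\le2l\beta\dm+\frac1l\sum_{i=0}^{n-l}\jmath_\beta(S_{i+1}^{i+l}).
\]
By the ergodic theorem, the right side divided by $n$ tends to $\frac1lF_\beta(S^l)$ in $L^1$. Averaging \eqref{eq:KKT} over $Q$ gives
\[
\Ebb(\jmath_\beta(S^n)-A_n)^+\le\Ebb\,e^{\jmath_\beta(S^n)-A_n}\le1.
\]
Letting $n\to\infty$ and then $l\to\infty$, we obtain $\Ebb(\frac1n\jmath_\beta(S^n)-\bar\phi(\beta))^+\to0$. The means converge to $\bar\phi(\beta)$, so convergence in $L^1$ follows.

By \eqref{eq:Psi}, with $N=\lfloor e^{nR_K}\rfloor$,
\[
\tfrac1n\Psi_\epsilon(\jmath_\beta(S^n))\to f_\epsilon(\beta)\triangleq(1-\epsilon)\min\{R_K,\bar\phi(\beta)\}+\epsilon\bar\phi(\beta)=\min_{\epsilon\le\lambda\le1}\{(1-\lambda)R_K+\lambda\bar\phi(\beta)\}.
\]
Inequality \eqref{eq:conv2} and Lemma \ref{lem:limit} give $\limsup_nR_n^*\le\sup_\beta\{f_\epsilon(\beta)-\beta D_E\}$. Conversely, the Shannon--McMillan theorem provides sets $\Tcal$ with $2|\Tcal|+2\le\lfloor e^{nR}\rfloor$ and $\eta\to0$. Theorem \ref{thm:lossless}, \eqref{eq:eps} and $\Delta=O(\ln n)$ then give $\liminf_nR_n^*\ge f_\epsilon(\beta)-\beta D_E$ for every $\beta$.

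The function $(1-\lambda)R_K+\lambda\bar\phi(\beta)-\beta D_E$ is continuous, concave in $\beta$, and linear in $\lambda$, which ranges over a compact interval. By the minimax theorem,
\[
\sup_\beta\{f_\epsilon(\beta)-\beta D_E\}=\min_{\epsilon\le\lambda\le1}\Big\{(1-\lambda)R_K+\sup_\beta[\lambda\bar\phi(\beta)-\beta D_E]\Big\}=\Gamma_\epsilon(R_K,D_E).
\]
For $\epsilon=0$ the same computation gives $\Gamma(R_K,D_E)$. The last claim of the theorem follows from $f_0\le f_\epsilon\le f_0+\epsilon R(0)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lossy}}\label{app:lossy}

The right side of \eqref{eq:lossy} is convex, nonincreasing and lower semicontinuous in $D_E\ge0$. Adding $\beta D_E$ and minimizing over $D_E$ gives, by \eqref{eq:dual},
\[
f(\beta)\triangleq\min\{\phi(\beta),\ R_K+F_\beta(S|\hat S)\}.
\]
Hence \eqref{eq:lossy} is equivalent to
\begin{equation}
R_H\le\sup_{\beta\ge0}\{f(\beta)-\beta D_E\}.\label{eq:lossydual}
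\end{equation}
Since $d_B$ is bounded, it suffices to prove the converse under the expected distortion constraint and achievability under the excess distortion constraint.

\emph{Converse.} Take a sequence of codes with $\delta\to0$. Let $P_n$ be the average over $i$ of the distributions of $(S_i,\hat S_i)$, and pass to a subsequence on which $P_n\to P_{S\hat S}$. The limit satisfies $\Ebb d_B\le D_B$. It also satisfies $I(S;\hat S)\le R$, because
\[
\ln L\ge I(S^n;M|K)\ge I(S^n;\hat S^n)\ge nI_{P_n}(S;\hat S).
\]
Let $\{Q^*_{\hat s}\}$ attain $F_\beta(S|\hat S)$ for the limit distribution. The sequence $\hat S^n$ is a function of $(M,K)$, so we may use $\prod_iQ^*_{\hat S_i}$ in \eqref{eq:F}. This gives
\[
\tfrac1nF_\beta(S^n|M,K)\le\Ebb_{P_n}[-\ln Q^*_{\hat S}w_\beta(S)]\to F_\beta(S|\hat S).
\]
By \eqref{eq:conv}, $\limsup_n\frac1nF_\beta(S^n|M)\le f(\beta)$ for every $\beta$. Lemma \ref{lem:limit} yields \eqref{eq:lossydual}.

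\emph{Achievability.} Fix $P_{\hat S|S}$ as in the theorem and $\delta>0$. By \eqref{eq:lossydual}, choose $\beta$ with $f(\beta)-\beta D_E\ge R_H-\delta/2$. Let $L=\lfloor e^{n(R+\delta/2)}\rfloor$ and $N=\lfloor e^{nR_K}\rfloor$. As in \cite{SC16}, we compress the source with a likelihood encoder. Draw codewords $\hat s^n(y)$, $y\in[L]$, with i.i.d.\ letters from $P_{\hat S}$, and define
\[
\tilde P(y,s^n)=\frac1L\prod_{i=1}^nP_{S|\hat S}(s_i|\hat s_i(y)).
\]
Let $\tau_n$ be the total variation distance between $\tilde P_{S^n}$ and $P_S^n$. The soft covering lemma \cite[Lemma IV.1]{Cuff13} states that the expectation of $\tau_n$ tends to $0$ when the codebook rate exceeds $I(S;\hat S)$. Averaged over the codebook, $(S^n,\hat s^n(Y))$ is i.i.d.\ with law $P_{S\hat S}$ under $\tilde P$. So we can fix codebooks for which $\tau_n\to0$ and the joint type of $(S^n,\hat s^n(Y))$ tends to $P_{S\hat S}$ in $\tilde P$-probability.

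The set $\mathcal B=\{s^n:\tilde P_{S^n}(s^n)>2P_S^n(s^n)\}$ has $\tilde P$-probability at most $2\tau_n$. Let $h=\frac13$ for $s^n\in\mathcal B$, and otherwise let
\[
h(s^n,y)=\tfrac13\min\Big\{e^{\sum_i\jmath_\beta(s_i)},\ Ne^{\sum_i\jmath_\beta(s_i|\hat s_i(y))}\Big\}.
\]
We apply Lemma \ref{lem:cipher} under $\tilde P$, with an independent key and $v=1$. Everywhere $h\le Ne^{\sum_i\jmath_\beta(s_i|\hat s_i(y))}$, so \eqref{eq:KKT}, used letter by letter, gives $u_z\le1$. Splitting over $\mathcal B$ and its complement, and using \eqref{eq:KKT} under $P_S^n$, gives $N\Ebb u_z\le\frac13+\frac23=1$. By bounded convergence, $\frac1n\Ebb\ln h\to f(\beta)$. The lemma thus provides $P_{M|YK}$ with $2L$ messages such that $F_\beta(S^n|M)\ge nf(\beta)-o(n)$ under $\tilde P$.

The actual encoder draws $Y$ from $\tilde P_{Y|S^n}$ (arbitrarily where this is undefined) and then draws $M$ from $P_{M|YK}$. The decoder recovers $Y$ and outputs $\hat s^n(Y)$. The actual distribution of $(S^n,Y,K,M)$ is within total variation $\tau_n$ of the one under $\tilde P$. So the excess distortion probability tends to $0$. The integrand in \eqref{eq:F} lies in $[0,n\beta\dm]$, so $F_\beta(S^n|M)$ changes by at most $n\beta\dm\tau_n=o(n)$. By \eqref{eq:dual}, for large $n$,
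\[
\tfrac1nR_{S^n|M}(nD_E)\ge f(\beta)-\beta D_E-o(1)\ge R_H-\delta,
\]
and $\ln(2L)\le n(R+\delta)$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, no. 4, 1949.
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.
\bibitem{Yamamoto} H. Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 3, 1997.
\bibitem{SC14} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 12, 2014.
\bibitem{SC16} C. Schieler and P. Cuff, ``The henchman problem: Measuring secrecy by the minimum distortion in a list,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 6, 2016; arXiv:1410.2881.
\bibitem{YLL17} L. Yu, H. Li, and W. Li, ``Source-channel secrecy for Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017; arXiv:1601.04396.
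\bibitem{WM} N. Weinberger and N. Merhav, ``A large deviations approach to secure lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017; arXiv:1504.05756.
\bibitem{IW} I. Issa and A. B. Wagner, ``Measuring secrecy by the probability of a successful guess,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017; arXiv:1507.02342.
\bibitem{YLL15} L. Yu, H. Li, and W. Li, ``Secrecy communication with security rate measure,'' arXiv:1504.04239, 2015.
\bibitem{MA} N. Merhav and E. Arikan, ``The Shannon cipher system with a guessing wiretapper,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 6, 1999.
\bibitem{HS} M. K. Hanawal and R. Sundaresan, ``The Shannon cipher system with a guessing wiretapper: General sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011.
\bibitem{JKM} H. N. Jendal, Y. J. B. Kuhn, and J. L. Massey, ``An information-theoretic treatment of homophonic substitution,'' in \emph{Proc. EUROCRYPT}, 1989.
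\bibitem{Csiszar74} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol. 9, 1974.
\bibitem{KV} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, 2012.
\bibitem{KPV} V. Kostina, Y. Polyanskiy, and S. Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 8, 2015.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, no. 4, 1952.
\bibitem{Goldstein} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol. 38, no. 4, 2010.
\bibitem{Cuff13} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\end{thebibliography}

\end{document}
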